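# Finite variance is not enough for least squares with adaptively collected data

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how heavy the noise may be when least squares is applied to covariates chosen in response to earlier observations. Lai and Wei (1982) proved strong consistency under the eigenvalue condition $\log\lambda_{\max}=o(\lambda_{\min})$, provided that the noise has more than two moments. We show that two moments do not suffice, even for i.i.d. symmetric noise and bounded covariates in the plane. We also find the exact requirement: for i.i.d. centered noise, their theorem holds if and only if $\int_1^\infty u^{-1}\sup_{s\ge u}s\,\mathbb P[\varepsilon^2>s]\,du<\infty$. The positive results rest on a self-normalized Fuk–Nagaev inequality in Hilbert spaces. It extends the standard subgaussian confidence bound for ridge regression to noise with $q>2$ moments, at the cost of a sharp additive term that depends on neither the dimension nor the time. As an application, we show that in fixed dimension the best tuning of LinUCB has worst-case expected regret $n^{q/(2q-1)}$, up to a logarithmic factor.

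**Keywords.** Adaptive design • least squares • self-normalized martingales • heavy-tailed noise

**2020 Mathematics Subject Classification.** 62J05 • 60G42 • 62L05

## 1 Introduction

Given covariates $x_1,x_2,\dots\in\mathbb R^d$, each of which may depend on all earlier observations, we want to recover the parameter $\theta$ of the model
$$y_t=\langle\theta,x_t\rangle+\varepsilon_t .$$
Data of this kind arise in bandit problems, reinforcement learning and adaptive control. We study the *least squares estimate*
$$\widehat\theta_t:=G_t^{-1}\sum_{k\le t}y_kx_k,\qquad G_t:=\sum_{k\le t}x_kx_k^\top,$$
and write $\lambda_{\min}(t)$ and $\lambda_{\max}(t)$ for the extreme eigenvalues of $G_t$. The basic theorem of the subject is due to Lai and Wei [1]. Suppose that the noise is a martingale difference sequence with bounded conditional moments of some order $q>2$. Then $\widehat\theta_t\to\theta$ almost surely whenever
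$$\lambda_{\min}(t)\to\infty\quad\text{and}\quad\log\lambda_{\max}(t)=o(\lambda_{\min}(t))\quad\text{almost surely}.\tag{LW}$$
An example in [1] shows that $o$ cannot be replaced by $O$. The assumption on the design is thus sharp. Our subject is the assumption on the noise.

**Noise with two moments.** Finite variance is the natural hypothesis for least squares. Together with $\lambda_{\min}(t)\to\infty$, it gives strong consistency for deterministic covariates [2]. It also does so for adaptive covariates when $d=1$, by the martingale strong law. For adaptive covariates and $d\ge2$, the known results under finite variance need more than (LW). Lai and Wei replace $\log\lambda_{\max}$ by $(\log\lambda_{\max})^{c}$ with $c>1$. Chen and Guo [3, Chapter 4] reduce this to $\log\lambda_{\max}\cdot(\log\log\lambda_{\max})^c$ with $c>1$. To our knowledge, it has remained open whether any extra factor is needed when the noise is i.i.d.

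**Prior work: exponential moments.** The finite-sample counterpart of the Lai–Wei theorem is the self-normalized bound of Abbasi-Yadkori, Pál and Szepesvári [4], which builds on the method of mixtures [5]. It assumes subgaussian noise and underlies the analysis of LinUCB and GP-UCB [4, 6]. Variance-sensitive versions are known for bounded noise or under Bernstein conditions [7, 8, 9, 10]. The theory in [5] does permit heavy tails, but the normalizing matrix then contains the squared noise and is no longer the matrix that least squares inverts.

**Overview of contributions.**

1. We give an integral test that decides, for each i.i.d. noise law of finite variance, which eigenvalue conditions of Lai–Wei type imply strong consistency (Proposition 3.1). Finite variance and (LW) are not enough, and the exponent $c>1$ of Chen and Guo cannot be lowered to $c=1$. On the other hand, (LW) does suffice under a moment of order $\varepsilon^2\log|\varepsilon|$, and under $\varepsilon^2\log\log|\varepsilon|$ for bounded covariates. Both orders are optimal.
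2. We prove a dimension-free, time-uniform confidence bound for ridge regression under $q>2$ conditional moments (Proposition 4.1). Its leading term is at most $1+\eta$ times that of the subgaussian bound in [4], with the variance in place of the subgaussian parameter. Its polynomial term is sharp up to a constant.
3. We determine the regret exponent of LinUCB under $q$ moments (Proposition 4.2).

**Practical implications, future work and limitations.** Optimistic algorithms based on plain ridge regression keep their usual regret bound with probability tending to one, for every $q>2$. In expectation they need stronger regularization, and in fixed dimension no tuning reaches the order $\sqrt n$. Our inconsistency result concerns almost sure convergence and a worst-case design. It also needs an irregular tail: for regular tails, we show that finite variance does suffice. We do not decide whether some other estimator is consistent under (LW) for all laws of finite variance.

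**Other related work.** Our proofs use several known ideas. The recursion for the self-normalized error goes back to [1]. It was combined with stopping and Freedman's inequality in [11], and [7] measures the size of a noise variable relative to its leverage. Truncation followed by a Chernoff bound is the method of Fuk and Nagaev [12, 13]. Mollenhauer et al. [14] apply a Hilbert space Fuk–Nagaev inequality to i.i.d. kernel ridge regression and bound its moment term through the effective dimension. Our estimate (5.2) is the sequential form of that step. Jamison, Orey and Pruitt [15] found a logarithmic moment condition in the strong law for averages with bounded weights. The examples in [1, 16] show that an adaptive design can accumulate error in a poorly explored direction.

For recent work on self-normalized bounds and on heavy-tailed system identification, see [17] and [18]. Bandit algorithms for heavy-tailed rewards usually replace least squares by a robust estimator [19, 20, 21]. The sensitivity of index policies to rare underestimation of the best arm is studied in [22].

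**Structure of this paper.** Section 2 fixes the notation. Section 3 treats strong consistency, and Section 4 treats confidence bounds and regret. Section 5 presents the inequality behind all our upper bounds. The proofs are in the appendices.

## 2 Preliminaries

Let $\mathcal H$ be a separable Hilbert space and $(\mathcal F_t)_{t\ge0}$ a filtration. We write $\mathbb E_t$ and $\mathbb P_t$ for conditioning on $\mathcal F_t$, and $\|x\|_A^2:=\langle x,Ax\rangle$. A *design* is a sequence $(x_t)_{t\ge1}$ in $\mathcal H$ such that $x_t$ is $\mathcal F_{t-1}$-measurable. It is *bounded* if $\|x_t\|\le1$ for all $t$. The noise variable $\varepsilon_t$ is $\mathcal F_t$-measurable.

### 2.1 Ridge regression and leverage

For $\lambda>0$, let $V_t:=\lambda I+G_t$ and define
$$\widehat\theta_{t,\lambda}:=V_t^{-1}\sum_{k\le t}y_kx_k,\qquad S_t:=\sum_{k\le t}\varepsilon_kx_k,\qquad Z_t:=\|S_t\|^2_{V_t^{-1}}.$$
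Since $\widehat\theta_{t,\lambda}-\theta=V_t^{-1}(S_t-\lambda\theta)$, we have
$$\|\widehat\theta_{t,\lambda}-\theta\|_{V_t}\le\sqrt{Z_t}+\sqrt\lambda\,\|\theta\|.\tag{2.1}$$
The *leverage* and the *cumulative leverage* are
$$h_t:=\|x_t\|^2_{V_t^{-1}}\in[0,1),\qquad H_t:=\sum_{k\le t}h_k .$$
The rank-one update formulas give $\|x_t\|^2_{V_{t-1}^{-1}}=h_t/(1-h_t)$ and
$$H_t\le-\sum_{k\le t}\log(1-h_k)=\log\det(I+G_t/\lambda).\tag{2.2}$$
Throughout, $\bar h\in(0,1]$ denotes a deterministic upper bound on all leverages. One may always take $\bar h=1$, and for bounded designs $\bar h=1/(1+\lambda)$.

### 2.2 Distributional assumptions

**Assumption 2.1 (Conditional moments).** For some $\sigma>0$ and all $t$, almost surely,
$$\mathbb E_{t-1}[\varepsilon_t]=0,\qquad\mathbb E_{t-1}[\varepsilon_t^2]\le\sigma^2.\tag{VAR}$$
Where stated, we also require, for some real $q>2$ and $Q>0$,
$$\mathbb E_{t-1}[|\varepsilon_t|^q]\le Q.\tag{MOM}$$

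**Assumption 2.2 (Fixed noise law).** For a centered random variable $\varepsilon$ and all $t$,
$$\varepsilon_t\text{ is independent of }\mathcal F_{t-1}\text{ and has the law of }\varepsilon.\tag{IID}$$

**Definition 2.3 (Tail envelope).** For $u\ge1$, let
$$T(u):=\sup_{s\ge u}\,s\,\mathbb P[\varepsilon^2>s].$$

The function $T$ is nonincreasing, and $T(u)\le\mathbb E[\varepsilon^2\mathbb 1\{\varepsilon^2>u\}]\le\mathbb E[\varepsilon^2]$.

## 3 Exact condition for strong consistency

We call $\varphi(u)=u\,r(u)$ a *gauge* if $r$ is nondecreasing on $[1,\infty)$ and $1\le r(u)\le u$. Each gauge defines an excitation condition
$$\lambda_{\min}(t)\to\infty\quad\text{and}\quad\varphi(\log\lambda_{\max}(t))=o(\lambda_{\min}(t))\quad\text{almost surely}.\tag{EXC}$$
The choice $\varphi(u)=u$ gives (LW).

**Proposition 3.1 (Main consistency criterion).** *Let (IID) hold with $\mathbb E[\varepsilon^2]<\infty$, and let $\varphi$ be a gauge. The following are equivalent.*

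*(i) $\displaystyle\int_1^\infty\frac{T(u)}{\varphi(u)}\,du<\infty$.*

*(ii) For every $d$ and every design in $\mathbb R^d$, almost surely on the event $\{\lambda_{\min}(t)\to\infty\}$,*
$$\|\widehat\theta_t-\theta\|^2=O\!\left(\frac{\varphi(\log\lambda_{\max}(t))}{\lambda_{\min}(t)}\right).$$

*(iii) For every design in $\mathbb R^2$ satisfying (EXC), $\widehat\theta_t\to\theta$ almost surely.*

*If (i) fails, there is a design in $\mathbb R^2$ satisfying (EXC) for which, with probability one, $\widehat\theta_t$ does not converge.*

*All of these statements remain true if only bounded designs are admitted and (i) is replaced by*

*(i′) $\displaystyle\int_1^\infty\frac{T(e^u)}{\varphi(u)}\,du<\infty$.*

The supremum in the definition of $T$ appears because the design controls the leverage. It can spend a given amount of cumulative leverage on few observations or on many, and so select the scale at which the tail of the noise is heaviest. An outlier at that scale creates an error in a well-explored direction, where it is small in the Euclidean norm. When $d\ge2$, further covariates can turn it into an error of constant size in a poorly explored direction.

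For condition (LW), the variance need not be assumed finite in advance.

**Corollary 3.2 (Range of the Lai–Wei theorem).** *Let (IID) hold. Then (LW) implies strong consistency for every design in every finite dimension if and only if $\int_1^\infty T(u)\,du/u<\infty$.*

If $s\,\mathbb P[\varepsilon^2>s]$ is eventually nonincreasing, this condition is equivalent to finite variance. In general it is stronger.

**Corollary 3.3 (Optimal moments and optimal gauges).** *Let (IID) hold.*

*(a) Condition (LW) implies strong consistency if $\mathbb E[\varepsilon^2\log(e+\varepsilon^2)]<\infty$. For bounded designs, $\mathbb E[\varepsilon^2\log\log(e^e+\varepsilon^2)]<\infty$ is enough.*

*(b) Let $\psi\ge1$ satisfy $\psi(s)=o(\log s)$ as $s\to\infty$. There are a symmetric law with $\mathbb E[\varepsilon^2\psi(\varepsilon^2)]<\infty$ and a design satisfying (LW) for which $\widehat\theta_t$ almost surely does not converge. If $\psi(s)=o(\log\log s)$, the design can be taken bounded.*

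*(c) Condition (EXC) implies strong consistency for all laws of finite variance if and only if $\int_1^\infty du/\varphi(u)<\infty$. The same criterion holds for bounded designs.*

Taking $\varphi(u)=u(1+\log u)$ in (c) shows that even $\log\lambda_{\max}\cdot\log\log\lambda_{\max}=o(\lambda_{\min})$ is insufficient under finite variance.

**Remark 3.4 (An explicit law).** Let $s_k=\exp(\exp(2^k))$. Let $\varepsilon$ be symmetric with $\mathbb P[\varepsilon^2=s_k]=2^{-k}/s_k$ for $k\ge1$, and put the remaining mass at zero. Its variance is one. Since $T\ge2^{-k}$ on $[1,s_k)$, each interval $[\exp(2^{k-1}),\exp(2^k))$ contributes at least $1/2$ to $\int T(e^u)\,du/u$. For this law, least squares is therefore not strongly consistent on some bounded design that satisfies (LW).

## 4 Confidence bound and regret rates

We now return to a general Hilbert space and to martingale noise.

**Proposition 4.1 (Time-uniform confidence bound).** *Let (VAR) and (MOM) hold and let $\eta\in(0,1)$. There is a constant $c$, depending only on $q$ and $\eta$, such that for every $\delta\in(0,1)$, with probability at least $1-\delta$,*
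$$Z_t\le(1+\eta)\,\sigma^2\Big(H_t+2\log\frac c\delta\Big)+c\,\bar h\,\Big(\frac{Q}{\sigma^2\delta}\Big)^{\frac2{q-2}}\qquad\text{for all }t\ge0.\tag{4.1}$$

Together with (2.1), this gives a sequence of confidence ellipsoids for $\theta$. For $\sigma$-subgaussian noise, the bound of [4] reads
$$Z_t\le\sigma^2\big(\log\det(I+G_t/\lambda)+2\log(1/\delta)\big).$$
In view of (2.2), the first term of (4.1) recovers it up to the factor $1+\eta$ and the constant in the logarithm.

**Confidence regimes.** The second term of (4.1) is at most $c\,\sigma^2H_t$ as soon as
$$\delta\ge\frac Q{\sigma^q}\Big(\frac{\bar h}{H_t}\Big)^{q/2-1}.$$
The range of confidence levels with subgaussian behavior thus widens as leverage accumulates. For bounded designs, increasing $\lambda$ also shrinks the polynomial term through $\bar h$.

**Optimistic algorithms.** In round $t\le n$, a learner is offered a compact, $\mathcal F_{t-1}$-measurable subset $\mathcal A_t$ of the unit ball of $\mathcal H$. LinUCB, known as GP-UCB in the kernel setting, plays
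$$x_t\in\operatorname*{arg\,max}_{x\in\mathcal A_t}\ \langle\widehat\theta_{t-1,\lambda},x\rangle+\beta_t\|x\|_{V_{t-1}^{-1}}.$$
Its regret is $R_n:=\sum_{t\le n}\max_{x\in\mathcal A_t}\langle\theta,x-x_t\rangle$. A *tuning* consists of $\lambda>0$ and deterministic radii $0\le\beta_1\le\dots\le\beta_n$, all of which may depend on $n$ and $q$. Let $\Gamma\ge\max\{1,\log n\}$ be a number such that $\log\det(I+G_n/\Gamma)\le\Gamma$ for every admissible sequence of actions. In $\mathbb R^d$ with $n\ge2$, one can take $\Gamma=d\log(1+n)$.

**Proposition 4.2 (Regret of LinUCB).** *Let $\|\theta\|\le1$, and let (VAR) and (MOM) hold with $\sigma=Q=1$. There are constants $c,C>0$, depending only on $q$, with the following properties.*

*(a) For every $\lambda\ge\Gamma$ and $\beta_t=4\sqrt\lambda$, we have $R_n\le12\sqrt{\lambda n\Gamma}$ with probability at least $1-2/n-C\Gamma\lambda^{1-q}$. For $\lambda=\max\{\Gamma,(n\Gamma)^{1/(2q-1)}\}$,*
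$$\mathbb E[R_n]\le C\Big(\Gamma\sqrt n+(n\Gamma)^{\frac q{2q-1}}\Big).$$

*(b) Let $n\ge32$ and $\mathcal A_t=\{e_1,e_2\}\subset\mathbb R^2$, with ties broken in favor of $e_1$. For every tuning, there are an admissible $\theta$ and an admissible i.i.d. noise law such that $\mathbb E[R_n]\ge c\,n^{q/(2q-1)}$.*

**Remark 4.3 (Optimality of rates).** In fixed dimension $d\ge2$, the two bounds on the expected regret agree up to a logarithmic factor. Robust algorithms attain $\sqrt n$ up to logarithms [20, 21], so LinUCB loses a power of $n$ in expectation for every finite $q$. The loss comes from rare events: with $\lambda=\Gamma$, the order $\Gamma\sqrt n$ known for subgaussian noise [4, 6] holds with probability at least $1-2/n-C\Gamma^{2-q}$. For kernels with $\Gamma^{q-1}\ge\sqrt n$, it holds in expectation as well.

## 5 Self-normalized Fuk–Nagaev inequality

We state the inequality in terms of truncated moments. These are finite under (VAR) alone, which allows us to use it in Section 3 as well. For $q>2$ and $z>0$, define the predictable nondecreasing process
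$$A_t(z):=\sum_{k\le t}\mathbb E_{k-1}\Big[\min\big\{1,\,h_k\varepsilon_k^2/z\big\}^{q/2}\Big].$$

**Proposition 5.1 (Fuk–Nagaev inequality; self-normalized version).** *Let (VAR) hold, and let $q>2$ and $\eta\in(0,1)$. There is a constant $C$, depending only on $q$ and $\eta$, such that for all $z,\Gamma,\alpha>0$,*
$$\mathbb P\big[\exists t:\ Z_t>z,\ H_t\le\Gamma,\ A_t(z)\le\alpha\big]\le2\exp\Big(\frac\Gamma2-\frac{(1-\eta)z}{2\sigma^2}\Big)+C\alpha.\tag{5.1}$$

Under (MOM), the cumulative leverage also controls the moment term, as the effective dimension does for independent samples in [14]:
$$A_t(z)\le Qz^{-q/2}\sum_{k\le t}h_k^{q/2}\le Qz^{-q/2}\,\bar h^{q/2-1}H_t.\tag{5.2}$$
Inserting this into (5.1) gives the following bound.

**Corollary 5.2 (Tail bound).** *Under (VAR) and (MOM), for all $z,\Gamma>0$,*
$$\mathbb P\big[\exists t:\ Z_t>z,\ H_t\le\Gamma\big]\le2\exp\Big(\frac\Gamma2-\frac{(1-\eta)z}{2\sigma^2}\Big)+C\,\frac{Q\,\Gamma\,\bar h^{q/2-1}}{z^{q/2}}.$$

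**Sharpness of the polynomial term.** Let $\mathcal H=\mathbb R$ and $\bar h<1$. Choose $x_t^2=V_{t-1}\bar h/(1-\bar h)$, so that $h_t=\bar h$. Given $u>0$, put $M^2=5u/\bar h$ and $p=QM^{-q}$. Let the noise be i.i.d., equal to $\pm M$ with probability $p/2$ each and to zero otherwise. For large $u$, it satisfies (VAR) and (MOM).

If the first nonzero noise variable occurs at a time $t\le N:=\lfloor u/(\sigma^2\bar h)\rfloor$, then $Z_t=5u>2(\sigma^2H_t+u)$. This event has probability
$$1-(1-p)^N\sim5^{-q/2}\,\frac Q{\sigma^2}\Big(\frac{\bar h}u\Big)^{q/2-1}\qquad(u\to\infty).$$
Solving for $u$ shows that, as $\delta\to0$, the last term of (4.1) can be improved only by a constant factor.

## References

[1] T. L. Lai and C. Z. Wei. Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. *Ann. Statist.* 10:154–166, 1982.

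[2] T. L. Lai, H. Robbins and C. Z. Wei. Strong consistency of least squares estimates in multiple regression II. *J. Multivariate Anal.* 9:343–361, 1979.

[3] H.-F. Chen and L. Guo. *Identification and Stochastic Adaptive Control.* Birkhäuser, 1991.

[4] Y. Abbasi-Yadkori, D. Pál and C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.

[5] V. H. de la Peña, T. L. Lai and Q.-M. Shao. *Self-Normalized Processes.* Springer, 2009.

[6] J. Whitehouse, Z. S. Wu and A. Ramdas. On the sublinear regret of GP-UCB. *NeurIPS*, 2023.

[7] D. Zhou and Q. Gu. Computationally efficient horizon-free reinforcement learning for linear mixture MDPs. *NeurIPS*, 2022.

[8] I. Ziemann. A vector Bernstein inequality for self-normalized martingales. Preprint, 2024.

[9] A. Akhavan, A. Shidani, A. Ayoub and D. Janz. Bernstein-type dimension-free concentration for self-normalised martingales. Preprint, 2025.

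[10] D. Martinez-Taboada, T. González and A. Ramdas. Vector-valued self-normalized concentration inequalities beyond sub-Gaussianity. Preprint, 2025.

[11] V. Dani, T. P. Hayes and S. M. Kakade. Stochastic linear optimization under bandit feedback. *COLT*, 2008.

[12] D. Kh. Fuk and S. V. Nagaev. Probability inequalities for sums of independent random variables. *Theory Probab. Appl.* 16:643–660, 1971.

[13] D. Kh. Fuk. Certain probabilistic inequalities for martingales. *Siberian Math. J.* 14, 1973.

[14] M. Mollenhauer, N. Mücke, D. Meunier and A. Gretton. Regularized least squares learning with heavy-tailed noise is minimax optimal. arXiv:2505.14214, 2025.

[15] B. Jamison, S. Orey and W. Pruitt. Convergence of weighted averages of independent random variables. *Z. Wahrsch. Verw. Gebiete* 4:40–44, 1965.

[16] T. Lattimore. A lower bound for linear and kernel regression with adaptive covariates. *COLT*, 2023.

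[17] F. Chen, J. Qian, A. Rakhlin and N. Zhivotovskiy. Self-normalized martingales and uniform regret bounds for linear regression. arXiv:2605.01628, 2026.

[18] X. Yang and S. Shin. Learning linear systems under heavy-tailed noise: a non-asymptotic analysis from a single trajectory. arXiv:2610.00637, 2026.

[19] S. Bubeck, N. Cesa-Bianchi and G. Lugosi. Bandits with heavy tail. *IEEE Trans. Inform. Theory* 59:7711–7717, 2013.

[20] H. Shao, X. Yu, I. King and M. R. Lyu. Almost optimal algorithms for linear stochastic bandits with heavy-tailed payoffs. *NeurIPS*, 2018.

[21] J. Huang, H. Zhong, L. Wang and L. F. Yang. Tackling heavy-tailed rewards in reinforcement learning with function approximation: minimax optimal and instance-dependent regret bounds. *NeurIPS*, 2023.

[22] L. Fan and P. W. Glynn. The fragility of optimized bandit algorithms. Preprint, 2021.

# Appendices

Appendix A derives the results of Sections 3 and 4 from Proposition 5.1, which is proved in Appendix B. Appendix C contains two elementary lemmas and the classical facts we use.

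## A Proofs

### A.1 Proof of Proposition 3.1

Statement (ii) implies (iii) for both classes of designs. We show that the integral condition implies (ii), and then construct the counterexample when it fails. Both parts use condensation: if $f\ge0$ is bounded and nonincreasing, $b>1$ and $c\ge1$, then
$$\int_1^\infty f(u)\,\frac{du}u<\infty\iff\sum_{j\ge1}f(c\,b^j)<\infty.\tag{A.1}$$

#### A.1.1 Sufficiency

Let $\lambda=1$ and choose $\sigma>0$ with $\sigma^2\ge\mathbb E[\varepsilon^2]$. For $y\ge1$, splitting the integral at $\sqrt y$ gives
$$y\,\mathbb E\big[\min\{1,\varepsilon^2/y\}^2\big]=\frac2y\int_0^ys\,\mathbb P[\varepsilon^2>s]\,ds\le\frac{2\sigma^2}{\sqrt y}+2T(\sqrt y)=:R(y).$$
The function $R$ is nonincreasing. We will apply Proposition 5.1 with $q=4$ and $\eta=1/2$. Omitting terms with $h_k=0$, we have for $z\ge1$
$$A_t(z)\le\frac1z\sum_{k\le t}h_k\,R(z/h_k).\tag{A.2}$$
For $j\ge1$, set
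$$\Gamma_j:=3d\,2^j,\qquad z_j:=K\varphi(2^j),\qquad K:=\max\{1,12d\sigma^2\}.$$
We claim that there is a summable deterministic sequence $(\alpha_j)$ such that $H_t\le\Gamma_j$ implies $A_t(z_j)\le\alpha_j$.

**General designs.** Since $z_j/h_k\ge2^j$, (A.2) allows the choice $\alpha_j:=3d\,R(2^j)/r(2^j)$. We have
$$\alpha_j\le6d\sigma^22^{-j/2}+6d\,\frac{T(2^{j/2})}{r(2^{j/2})},$$
which is summable by (i) and (A.1).

**Bounded designs.** Partition the times $k\le t$ according to $v_k:=\log(1/h_k)$:
$$J_0:=\{v_k<2\},\qquad J_i:=\{2^i\le v_k<2^{i+1}\}\quad(1\le i<j),\qquad J_j:=\{v_k\ge2^j\}.$$
Then $\sum_{k\in J_i}h_k\le5d\,2^i$ for every $i\le j$. For $i<j$ this follows from Lemma C.1, and for $i=j$ from $H_t\le\Gamma_j$.

Put $\rho_0:=R(1)$ and $\rho_i:=R(\exp(2^i))$ for $i\ge1$, so that $R(z_j/h_k)\le\rho_i$ on $J_i$. By (A.2),
$$A_t(z_j)\le\frac{5d}{2^jr(2^j)}\sum_{i=0}^j2^i\rho_i\le5d\sum_{i=0}^j2^{i-j}\frac{\rho_i}{r(2^i)}=:\alpha_j.$$
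Hence $\sum_j\alpha_j\le10d\sum_i\rho_i/r(2^i)$. For $i\ge1$,
$$\frac{\rho_i}{r(2^i)}\le2\sigma^2\exp(-2^{i-1})+\frac{2\,T(\exp(2^{i-1}))}{r(2^{i-1})},$$
which is summable by (i′) and (A.1). This proves the claim.

**Conclusion.** In both cases, Proposition 5.1 yields
$$\mathbb P[\exists t:\ Z_t>z_j,\ H_t\le\Gamma_j]\le2\exp(-3d\,2^{j-1})+C\alpha_j .$$
By the Borel–Cantelli lemma, almost surely only finitely many of these events occur.

Suppose that $\lambda_{\min}(t)\to\infty$. For large $t$, choose $j$ with $2^j\le\log\lambda_{\max}(t)<2^{j+1}$. Then $j\to\infty$ with $t$, and (2.2) gives $H_t\le d\log(1+\lambda_{\max}(t))\le\Gamma_j$. Therefore, eventually,
$$Z_t\le z_j\le K\varphi(\log\lambda_{\max}(t)).$$
Once $\lambda_{\min}(t)\ge1$, we have $G_t^{-1}\preceq2V_t^{-1}$, and so
$$\|\widehat\theta_t-\theta\|^2=\|G_t^{-1}S_t\|^2\le\frac{2Z_t}{\lambda_{\min}(t)}.$$
This proves (ii).

#### A.1.2 A design on which least squares does not converge

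Write $\Lambda_j:=\exp(2^j)$.

**Lemma A.1.** *Let (IID) hold. Let $(\ell_j)_{j\ge3}$ and $(s_j)_{j\ge3}$ satisfy $1\le\ell_j\le\Lambda_j$, $\ell_{j+1}\ge2\ell_j$, $s_j\ge8\ell_j$ and*
$$\sum_j\frac{2^j}{\ell_j}\,s_j\,\mathbb P[\varepsilon^2>s_j]=\infty.\tag{A.3}$$
*Then there is a design in $\mathbb R^2$ that, after finitely many initial rounds, runs through finite stages $j=3,4,\dots$ and has the following properties.*

1. *During stage $j$, we have $\lambda_{\min}(t)\ge\ell_j$ and $\lambda_{\max}(t)\le\Lambda_{j+1}$.*
2. *Almost surely, $\widehat\theta_t$ does not converge.*

*If also $\mathbb E[\varepsilon^2]<\infty$ and $s_j\ge4\ell_j\Lambda_{j+1}$ for all $j$, the design can be taken bounded.*

*Proof.* Let $G$ and $S$ denote the current values of $G_t$ and $S_t$. In this proof, $Z:=\|S\|^2_{G^{-1}}$ is the unregularized self-normalized error. Put $D_j:=\operatorname{diag}(\ell_j,\Lambda_j)$.

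Whenever $G\preceq D_j$, we can *fill* $G$ up to $D_j$ with covariates of norm at most one. To do so, let $m=\lceil\operatorname{tr}D_j\rceil$ and play each column of $m^{-1/2}(D_j-G)^{1/2}$ for $m$ rounds. We begin by filling up to $D_3$. Stage $j$ starts at $G=D_j$ and has three steps.

**Step 1: waiting for an outlier.** Put
$$h:=4\ell_j/s_j\le1/2,\qquad N:=\lfloor2^{j-2}/h\rfloor\ge2^{j-3}/h.$$
For at most $N$ rounds, and only while $Z<\ell_j$, play $x=\sqrt{hg/(1-h)}\,e_2$, where $G=\operatorname{diag}(\ell_j,g)$ is the current matrix. Such a round replaces $g$ by $g/(1-h)$, and the new matrix $G'$ satisfies $\|x\|^2_{G'^{-1}}=h$. Since $(1-h)^{-1}\le e^{2h}$, throughout this step
$$g\le\Lambda_je^{2hN}\le\Lambda_j\exp(2^{j-1})\le\Lambda_{j+1}/2.$$
In particular $\|x\|^2\le h\Lambda_{j+1}$, which is at most one if $s_j\ge4\ell_j\Lambda_{j+1}$.

If the noise in one of these rounds satisfies $\varepsilon_t^2>s_j$, then
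$$\|S+\varepsilon_tx\|_{G'^{-1}}\ge\sqrt h\,|\varepsilon_t|-\|S\|_{G^{-1}}>2\sqrt{\ell_j}-\sqrt{\ell_j}=\sqrt{\ell_j}.$$
So the step can end with $Z<\ell_j$ only if all $N$ rounds are played and none has $\varepsilon_t^2>s_j$. Conditionally on the past at the start of the stage, it therefore ends with $Z\ge\ell_j$ with probability at least $1-e^{-p_j}$, where
$$p_j:=\frac{2^{j-5}}{\ell_j}\,s_j\,\mathbb P[\varepsilon^2>s_j]\le N\,\mathbb P[\varepsilon^2>s_j].$$

**Step 2: moving the error to the first coordinate.** This step is skipped if $Z<\ell_j$. Otherwise, let $a:=G^{-1/2}S/\sqrt Z$, which is a unit vector. Choose $b\in\{e_1,-e_1\}$ with $\langle a,b\rangle\ge0$, and put
$$w:=\frac{a+b}{\|a+b\|},\qquad v:=G^{1/2}w.$$
Then $\langle a,w\rangle\langle b,w\rangle=(1+\langle a,b\rangle)/2\ge1/2$.

Play $v/\sqrt m$ for $m$ rounds. We take $m=1$ in the general case. In the bounded case we take $m=\lceil\Lambda_{j+1}\rceil\ge\|v\|^2$. Let $\zeta$ be the sum of the $m$ new noise variables divided by $\sqrt m$. The new state is $G'=G+vv^\top$ and $S'=S+\zeta v$. From $G'^{-1}=G^{-1/2}(I-\tfrac12ww^\top)G^{-1/2}$, we see that the estimate changes by
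$$\widehat\theta'-\widehat\theta=G'^{-1}S'-G^{-1}S=\tfrac12\big(\zeta-\sqrt Z\langle a,w\rangle\big)\,G^{-1/2}w.$$
Since $G^{-1/2}b=b/\sqrt{\ell_j}$, taking the inner product with $b$ gives
$$\|\widehat\theta'-\widehat\theta\|\ge\frac{\sqrt Z/2-|\zeta|}{2\sqrt{\ell_j}}.$$
The right-hand side is at least $1/8$ if $|\zeta|\le\sqrt{\ell_j}/4$. As $\ell_j\to\infty$, this event has conditional probability at least $1/2$ for all large $j$. In the general case this holds because $\zeta$ has the law of $\varepsilon$. In the bounded case it follows from Chebyshev's inequality.

**Step 3: filling.** We have $vv^\top\preceq G$, so Step 2 at most doubles the matrix. The current matrix is therefore at most $\operatorname{diag}(2\ell_j,\Lambda_{j+1})\preceq D_{j+1}$, and we fill it up to $D_{j+1}$.

Every covariate is determined by the past. During stage $j$ we have $D_j\preceq G\preceq D_{j+1}$, which gives property 1. For large $j$, conditionally on the earlier stages, the estimate moves by at least $1/8$ within stage $j$ with probability at least $(1-e^{-p_j})/2$. By (A.3), these numbers have an infinite sum. By Fact C.3(b), such a move almost surely occurs in infinitely many stages. Hence $(\widehat\theta_t)$ is not a Cauchy sequence. ∎

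#### A.1.3 Necessity

Let $T_1:=\min\{T,1\}$. Since $T$ is bounded, an integral in (i) or (i′) that diverges still does so with $T_1$ in place of $T$. For $j\ge3$, put
$$u_j:=\begin{cases}2^{3j+5}&\text{for general designs},\\ \exp(2^{j+2})&\text{for bounded designs},\end{cases}\qquad b_j:=\frac{T_1(u_j)}{r(2^{j+1})}\le1 .$$
In the first case, $b_j\ge f(2^{3j+5})$ with $f(u)=T_1(u)/r(u)$. In the second, $b_j\ge f(2^{j+2})$ with $f(u)=T_1(e^u)/r(u)$. Thus $\sum_jb_j=\infty$ by (A.1).

Let $\omega_2:=1$ and $\omega_j:=\omega_{j-1}+b_j$. Then $\omega_j\to\infty$ and $\omega_j\le2^j$. Moreover,
$$\frac{b_j}{\omega_j}\ge\frac{b_j}{2\omega_{j-1}}\ge\frac12\log\frac{\omega_j}{\omega_{j-1}},$$
so $\sum_jb_j/\omega_j=\infty$.

Define $\ell_j:=\omega_j\,\varphi(2^{j+1})$, and choose $s_j\ge u_j$ with $s_j\,\mathbb P[\varepsilon^2>s_j]\ge T_1(u_j)/2$. We check the hypotheses of Lemma A.1.

- Since $r$ and $\omega$ are nondecreasing, $\ell_{j+1}\ge2\ell_j$.
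- Since $\varphi(u)\le u^2$, we have $1\le\ell_j\le2^{3j+2}\le\Lambda_j$ for $j\ge3$.
- For general designs, $s_j\ge2^{3j+5}\ge8\ell_j$. For bounded designs, $s_j\ge\Lambda_j^4\ge4\ell_j\Lambda_{j+1}\ge8\ell_j$.
- The $j$-th term of (A.3) is at least $b_j/(4\omega_j)$, so the series diverges.

During stage $j$ of the resulting design,
$$\frac{\varphi(\log\lambda_{\max}(t))}{\lambda_{\min}(t)}\le\frac{\varphi(2^{j+1})}{\ell_j}=\frac1{\omega_j}\to0.$$
Hence (EXC) holds, while $\widehat\theta_t$ almost surely does not converge. ∎

### A.2 Proof of Corollaries 3.2 and 3.3

**Corollary 3.2.** If the integral is finite, then
$$\mathbb E[\varepsilon^2]\le1+\int_1^\infty\mathbb P[\varepsilon^2>u]\,du\le1+\int_1^\infty T(u)\,\frac{du}u<\infty,$$
and Proposition 3.1 applies. Suppose that the integral is infinite. The function $T$ is either bounded or identically infinite, so $\int_1^\infty T_1(u)\,du/u=\infty$ in either case. For general designs, Sections A.1.2 and A.1.3 use nothing else about the law, and they provide the counterexample.

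**Corollary 3.3.** Both integrals in Proposition 3.1 have the form $\int T\,d\mu$. For (i), $\mu$ is the measure $du/\varphi(u)$ on $[1,\infty)$. For (i′), it is the image of that measure under $u\mapsto e^u$. If $\varphi(u)=u$ and $s\ge e$, then $\mu([1,s))$ equals $\log s$ in the first case and $\log\log s$ in the second. Parts (a) and (b) now follow from Lemma C.2 and Proposition 3.1.

For (c), suppose first that $\int_1^\infty du/\varphi(u)<\infty$. Then (i) and (i′) hold because $T\le\mathbb E[\varepsilon^2]$. Otherwise, Lemma C.2 with $\psi=1$ gives a law of finite variance that violates (i′), and hence a bounded counterexample. ∎

### A.3 Proof of Proposition 4.1

Choose $\nu\in(0,1)$ with $(1+\nu)^2/(1-\nu)\le1+\eta$. For $u\ge\sigma^2$ and $j\ge0$, define $\Gamma_j$ and $z_j$ by
$$\sigma^2\Gamma_j+u=(1+\nu)^ju,\qquad z_j:=\frac{(1+\nu)^{j+1}u}{1-\nu}.$$
Note that $\Gamma_0=0$. If $\Gamma_{j-1}\le H_t\le\Gamma_j$ and $Z_t>(1+\eta)(\sigma^2H_t+u)$, then $Z_t>z_j$.

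Apply Corollary 5.2 to $(z_j,\Gamma_j)$ for $j\ge1$, with $\nu$ in place of $\eta$. The exponent equals
$$-\frac u{2\sigma^2}\big(1+\nu(1+\nu)^j\big)\le-\frac u{2\sigma^2}-\frac{\nu(1+\nu)^j}2.$$
The polynomial term is at most $CQ\sigma^{-2}\bar h^{q/2-1}\big((1+\nu)^ju\big)^{1-q/2}$. Since $q>2$, both contributions are summable over $j$. We obtain
$$\mathbb P\big[\exists t:\ Z_t>(1+\eta)(\sigma^2H_t+u)\big]\le c'e^{-u/(2\sigma^2)}+c'\frac Q{\sigma^2}\Big(\frac{\bar h}u\Big)^{q/2-1},$$
where $c'\ge1$ depends only on $q$ and $\eta$. Each term is at most $\delta/2$ for
$$u:=2\sigma^2\log\frac{2c'}\delta+\bar h\Big(\frac{2c'Q}{\sigma^2\delta}\Big)^{\frac2{q-2}}\ge\sigma^2.$$
This gives (4.1). ∎

### A.4 Proof of Proposition 4.2

#### A.4.1 Upper bound

Since $\lambda\ge\Gamma$, (2.2) gives $H_n\le\Gamma$. Apply Corollary 5.2 with $\eta=1/2$, $z=9\lambda$ and $\bar h=1/\lambda$. We get $Z_t\le9\lambda$ for all $t\le n$, except on an event of probability at most
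$$2e^{\Gamma/2-9\lambda/4}+C\Gamma\lambda^{1-q}\le\frac2n+C\Gamma\lambda^{1-q}.$$
Outside that event, (2.1) gives $\|\widehat\theta_{t,\lambda}-\theta\|_{V_t}\le4\sqrt\lambda=:\beta$. By the definition of $x_t$, every $x\in\mathcal A_t$ then satisfies
$$\langle\theta,x\rangle\le\langle\widehat\theta_{t-1,\lambda},x_t\rangle+\beta\|x_t\|_{V_{t-1}^{-1}}\le\langle\theta,x_t\rangle+2\beta\|x_t\|_{V_{t-1}^{-1}}.$$
As $h_t\le1/2$, we have $\|x_t\|^2_{V_{t-1}^{-1}}\le2h_t$. The Cauchy–Schwarz inequality now gives $R_n\le2\beta\sqrt{2n\Gamma}\le12\sqrt{\lambda n\Gamma}$. Since $R_n\le2n$ always,
$$\mathbb E[R_n]\le12\sqrt{\lambda n\Gamma}+4+2Cn\Gamma\lambda^{1-q}.$$
Inserting the stated value of $\lambda$ proves (a).

#### A.4.2 Lower bound

If arm $e_i$ has been played $n_i$ times with total reward $Y_i$, its index in round $t$ is
$$\frac{Y_i}{\lambda+n_i}+\frac{\beta_t}{\sqrt{\lambda+n_i}}.$$
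Put $m:=\lfloor n/2\rfloor$ and $\beta:=\beta_m$. We distinguish three cases.

**Case 1: $\beta<\sqrt\lambda/2$.** Take $\theta=(1/2,3/4)$ and zero noise. The first round plays $e_1$. Suppose that $e_1$ has been played $k\ge1$ times and $e_2$ never. In a round $t\le m$, the first index exceeds the second by
$$\frac k{2(\lambda+k)}-\frac{\beta_t}{\sqrt\lambda}\Big(1-\sqrt{\frac\lambda{\lambda+k}}\Big)\ge\frac k{\lambda+k}\Big(\frac12-\frac\beta{\sqrt\lambda}\Big)>0.$$
So $e_1$ is played in all of the first $m$ rounds, and $R_n\ge m/4$.

**Case 2: $\lambda\le4\beta^2$ and $\beta\ge n^{1/(4q-2)}$.** Take zero noise and $\theta=(\Delta,0)$, where $\Delta:=\min\{1,\beta/(5\sqrt{\lambda+n})\}$. In a round $t>m$ with $n_1\ge2n_2$, the second index exceeds the first by at least
$$\frac{\beta(n_1-n_2)}{2(\lambda+n_1)^{3/2}}-\frac{\Delta n_1}{\lambda+n_1}\ge\frac{n_1}{\lambda+n_1}\Big(\frac\beta{4\sqrt{\lambda+n}}-\Delta\Big)>0.$$
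Hence either $e_1$ is never played after round $m$, or $n_1<2n_2$ holds just before its last play. In both cases $e_2$ is played at least $n/3$ times. Using $\lambda\le4\beta^2$, we obtain
$$R_n\ge\frac{\Delta n}3\ge\frac{\min\{n,\beta\sqrt n\}}{15\sqrt5}\ge\frac{n^{q/(2q-1)}}{15\sqrt5}.$$

**Case 3: $\lambda\le4\beta^2$ and $\beta<n^{1/(4q-2)}$.** Let $N:=\lceil\beta^2\rceil$, so that $1\le N\le2n^{1/(2q-1)}\le m/2$. Put $M:=10N$ and $p:=M^{-q}$. Take $\theta=(1,0)$, and let the noise equal $\pm M$ with probability $p/2$ each and zero otherwise. It satisfies (VAR) and (MOM) with $\sigma=Q=1$.

The law of the interaction is unchanged if each arm draws from its own i.i.d. noise sequence. Consider the following two independent events.

- The first nonzero entry in the sequence of $e_1$ equals $-M$ and has position $k\le N$. This has probability $\frac12(1-(1-p)^N)\ge Np/4$.
- All running averages of the sequence of $e_2$ are at least $-1$. By Fact C.3(c), this has probability at least $1-M^{1-q}\ge1/2$.

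On both events, the index of $e_2$ is always at least $-1$. Once $e_1$ has been played $k$ times, we have $\lambda+k\le5N$, and its index in rounds $t\le m$ is at most
$$\frac{k-M+\beta\sqrt{\lambda+k}}{\lambda+k}\le\frac{-6N}{\lambda+k}<-1.$$
So $e_1$ is played at most $N$ times in the first $m$ rounds. It follows that
$$\mathbb E[R_n]\ge\frac m2\cdot\frac{Np}8\ge c'\,nN^{1-q}\ge c\,n^{q/(2q-1)}.\qquad∎$$

## B Proof of the concentration bound

We prove Proposition 5.1. Write $A_t:=A_t(z)$, and let $E$ be the event in (5.1). Set
$$\nu:=\eta/2,\qquad b:=\nu/6,\qquad w_t:=|\varepsilon_t|\sqrt{h_t/z},\qquad\tau:=\inf\{t:Z_t>z\}.$$
With this notation, $A_t-A_{t-1}=\mathbb E_{t-1}[\min\{1,w_t\}^q]$.

### B.1 Exponential moment bound

Let $a_t:=\langle x_t,V_t^{-1}S_{t-1}\rangle$, which is $\mathcal F_{t-1}$-measurable. The Sherman–Morrison formula gives $\|S_{t-1}\|^2_{V_t^{-1}}=Z_{t-1}-a_t^2/(1-h_t)$. Expanding $Z_t$ and applying the Cauchy–Schwarz inequality to $a_t$, we get
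$$Z_t-Z_{t-1}\le-a_t^2+2a_t\varepsilon_t+h_t\varepsilon_t^2,\qquad a_t^2\le h_tZ_{t-1}.\tag{B.1}$$

Fix $L$ with $0<L\le e^{-\nu}z/(2\sigma^2)$, and put
$$\kappa:=L/z,\qquad D:=(3L/\nu)^qe^{3Lb},\qquad U:=2\kappa a_t\varepsilon_t,\qquad W:=\kappa h_t\varepsilon_t^2.$$
We work on the event $\{\tau\ge t\}\in\mathcal F_{t-1}$. There $Z_{t-1}\le z$, so $|U|\le2Lw_t$. Also $W=Lw_t^2$, and thus $|U|+W\le3Lw_t$ whenever $w_t\le b$. We claim that
$$e^{U+W}\,\mathbb 1\{w_t\le b\}\le1+U+e^\nu\Big(\frac{U^2}2+W\Big)+D\min\{1,w_t\}^q.\tag{B.2}$$
Note that $1+U+U^2/2>0$ for every real $U$. There are three cases.

- If $w_t>b$, the left-hand side vanishes.
- If $\nu/(3L)<w_t\le b$, the left-hand side is at most $e^{3Lb}\le Dw_t^q$.
- If $w_t\le\min\{b,\nu/(3L)\}$, then $|U|+W\le\nu$. Hence $e^{U+W}\le e^U+e^\nu W$ and $e^U\le1+U+e^\nu U^2/2$.

This proves (B.2). Now take conditional expectations, using (VAR), the inequality $2e^\nu\kappa\sigma^2\le1$ and $1+x\le e^x$. We find
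$$\mathbb E_{t-1}\big[e^{U+W}\mathbb 1\{w_t\le b\}\big]\le\exp\big(\kappa a_t^2+e^\nu\kappa\sigma^2h_t+D(A_t-A_{t-1})\big).\tag{B.3}$$

### B.2 Truncation and stopping

Define
$$M_t:=\exp\big(\kappa Z_t-e^\nu\kappa\sigma^2H_t-DA_t\big)\prod_{k\le t}\mathbb 1\{w_k\le b\}.$$
The drift $-a_t^2$ in (B.1) cancels the term $\kappa a_t^2$ in (B.3). Hence $(M_{t\wedge\tau})$ is a nonnegative supermartingale with $M_0=1$.

Let $B$ be the event that $w_k>b$ for some $k$ with $A_k\le\alpha$. Since $A_k$ is $\mathcal F_{k-1}$-measurable,
$$\mathbb P[B]\le\mathbb E\sum_k\mathbb 1\{A_k\le\alpha\}\,\mathbb P_{k-1}[w_k>b]\le b^{-q}\,\mathbb E\sum_k\mathbb 1\{A_k\le\alpha\}(A_k-A_{k-1})\le b^{-q}\alpha.$$
On $E$ we have $\tau<\infty$, $H_\tau\le\Gamma$ and $A_\tau\le\alpha$, because $H$ and $A$ are nondecreasing. On $E\setminus B$ it follows that
$$M_\tau\ge\exp(L\rho-D\alpha),\qquad\text{where }\rho:=1-e^\nu\sigma^2\Gamma/z.$$
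Fact C.3(a) therefore gives
$$\mathbb P[E]\le b^{-q}\alpha+\exp(-L\rho+D\alpha).\tag{B.4}$$

### B.3 Choice of the Chernoff parameter

We may assume that $\sigma^2\Gamma<(1-\eta)z$, since otherwise (5.1) is trivial. As $1-2\nu\le(1-\nu)e^{-\nu}$, this gives $\rho\ge\nu$.

Choose $\alpha_0\in(0,1)$, depending only on $q$ and $\eta$, such that
$$\big(3\nu^{-2}\log(1/\alpha)\big)^q\sqrt\alpha\le\log2\qquad\text{for all }0<\alpha\le\alpha_0.$$
For $\alpha>\alpha_0$, (5.1) is trivial once $C\ge1/\alpha_0$. For $\alpha\le\alpha_0$, take
$$L:=\min\Big\{\frac{e^{-\nu}z}{2\sigma^2},\ \frac{\log(1/\alpha)}\nu\Big\}.$$
Then $e^{3Lb}=e^{L\nu/2}\le\alpha^{-1/2}$, and so $D\alpha\le\log2$. If $L$ equals the second entry of the minimum, then $e^{-L\rho}\le\alpha$. If it equals the first, then
$$L\rho=\frac{e^{-\nu}z}{2\sigma^2}-\frac\Gamma2\ge\frac{(1-\eta)z}{2\sigma^2}-\frac\Gamma2.$$
In both cases, (B.4) implies (5.1) with $C=\max\{1/\alpha_0,\ b^{-q}+2\}$. ∎

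## C Miscellaneous results

The first lemma is a form of the standard elliptical potential argument.

**Lemma C.1.** *For a bounded design in $\mathbb R^d$, $\lambda=1$ and $v\ge0$,*
$$\sum_{k\le t}h_k\,\mathbb 1\{h_k\ge e^{-v}\}\le d(1+2v).$$

*Proof.* Let $J$ be the set of contributing times, and write the sum as $dB$. Then $|J|\le e^vdB$. Deleting the covariates outside $J$ can only increase the leverages of those in $J$. Applying (2.2) to the remaining sequence, followed by the arithmetic–geometric mean inequality, gives $dB\le d\log(1+|J|/d)$. Hence
$$B\le\log(1+e^vB)\le v+\log(1+B)\le v+\frac{1+B}2,$$
and so $B\le1+2v$. ∎

**Lemma C.2.** *Let $\mu$ be a measure on $[1,\infty)$ such that $F(s):=\mu([1,s))$ is finite for all $s$ and tends to infinity. Set $F(s):=0$ for $s\le1$. Then every noise law satisfies $\int T\,d\mu\le\mathbb E[\varepsilon^2F(\varepsilon^2)]$. If $\psi\ge1$ and $\psi(s)=o(F(s))$, there is a symmetric law with $\mathbb E[\varepsilon^2\psi(\varepsilon^2)]\le1$ and $\int T\,d\mu=\infty$.*

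*Proof.* The first claim follows from $T(u)\le\mathbb E[\varepsilon^2\mathbb 1\{\varepsilon^2>u\}]$ and Tonelli's theorem.

For the second, choose $1=s_0<s_1<\dots$ with $F(s_k)\ge2F(s_{k-1})$ and $\psi(s_k)\le2^{-k}F(s_k)$ for $k\ge1$. Let $\varepsilon$ be symmetric with
$$\mathbb P[\varepsilon^2=s_k]=\frac1{s_kF(s_k)}\le2^{-k}\qquad(k\ge1),$$
and put the remaining mass at zero. Then $\mathbb E[\varepsilon^2\psi(\varepsilon^2)]\le\sum_k2^{-k}=1$. Letting $s\uparrow s_k$ in the definition of $T$ shows that $T\ge1/F(s_k)$ on $[1,s_k)$. Each interval $[s_{k-1},s_k)$ therefore contributes at least $1/2$ to $\int T\,d\mu$. ∎

**Fact C.3 (Classical results).**

(a) *Ville's inequality.* A nonnegative supermartingale with $M_0=1$ satisfies $\mathbb P[\sup_tM_t\ge x]\le1/x$ for all $x>0$.

(b) *Lévy's extension of the Borel–Cantelli lemma.* Let $(\mathcal G_j)$ be a filtration and $E_j\in\mathcal G_j$. If $\sum_j\mathbb P[E_j\mid\mathcal G_{j-1}]=\infty$ almost surely, then almost surely infinitely many $E_j$ occur.

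(c) *Maximal inequality for averages.* If $\xi_1,\xi_2,\dots$ are i.i.d. and integrable, then $\mathbb P[\sup_k|\xi_1+\dots+\xi_k|/k>1]\le\mathbb E|\xi_1|$.
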